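# A Critical Tail Index for Heavy-Tailed Stochastic Gradient Descent at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with heavy-tailed noise is often modeled as the Euler scheme of a stochastic differential equation (SDE) driven by an $\alpha$-stable Lévy motion. For small step-sizes, the two systems have similar exit times. Along a valley of minima, however, the curvature varies, and a fixed step-size $\eta$ creates a boundary that the SDE does not have: the edge of stability, where the top Hessian eigenvalue equals $2/\eta$. We ask whether the iterates reach this edge before they leave a neighborhood of their starting point. We show that the answer is decided by the sign of an explicit function of $\alpha$ and of two directions attached to the loss. For one sign, the edge is avoided. For the other, iterates started nearby come within $O(\varepsilon^{\alpha/(1+\alpha)})$ of it with high probability, where $\varepsilon$ is the noise amplitude. For a randomly oriented loss in high dimension, the transition occurs at a universal tail index $\alpha_*\approx1.57$. We also identify the scaling limit of the iterates near the edge, a self-similar jump process, and the limit law of their first exit time.

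## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a loss function. Motivated by the measurements of gradient noise in [1], Nguyen, Şimşekli, Gürbüzbalaban and Richard [2] model SGD by the recursion

$$W^{k+1}=G(W^k)+\omega_k,\qquad G(w)=w-\eta\nabla f(w),\qquad \omega_k=\varepsilon\sigma\eta^{1/2}\xi_k+\varepsilon\eta^{1/\alpha}\zeta_k. \tag{1}$$

The coordinates of $\xi_k$ are standard Gaussian, those of $\zeta_k$ are standard symmetric $\alpha$-stable, and all of them are independent. We take $0<\alpha<2$ and $\sigma\ge0$. The recursion is the Euler scheme of

$$dW(t)=-\nabla f(W(t))\,dt+\varepsilon\sigma\,dB_t+\varepsilon\,dL_t. \tag{2}$$

Start both systems at a local minimum $\bar w$, and define the first exit times

$$\bar\tau_a=\inf\{k:|W^k-\bar w|>a\},\qquad \tau_a=\inf\{t:|W(t)-\bar w|>a\}.$$

The main theorem of [2] compares these times when $\eta$ is sufficiently small. Its consequences for metastability are drawn at minima with a positive definite Hessian.

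In overparametrized models, the minima form a manifold $\mathcal M$, along which the top Hessian eigenvalue $\lambda$ varies. The SDE moves freely along $\mathcal M$. The recursion can rest only where $\eta\lambda\le2$, and training by gradient descent is often observed near the boundary of this region [3]. This raises a question that exists only for the discretized system:

*For a fixed step-size and small noise, do the iterates (1) reach the edge $\mathcal E=\{w\in\mathcal M:\eta\lambda(w)=2\}$ before they exit, and what does the edge do to their exit time?*

A one-dimensional stable process hits points exactly when $\alpha>1$, so one might expect the threshold to be $\alpha=1$. But noise across the valley starts oscillations, and these push the iterates toward flatter minima. Near the edge, this push is of the same order as the noise along the valley. Our main result (Theorem 2) determines which effect wins, for a ball of fixed radius. Theorem 3 gives the scaling limit and the exit law.

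The deterministic mechanism is known as the catapult or self-stabilization effect [4, 5]. Its normal form along a manifold of minima was derived by MacDonald et al. [6]; see also [7]. Diffusion limits on such manifolds appear in [8, 9]. Recent work on noise at the edge of stability expresses a sharpness gap through the noise variance [10], or uses a diffusion normal form [11], and neither description applies when the variance is infinite. The closest limit theorem we know of is due to Hu [12]. He perturbed the planar system $\dot x=-xy$, $\dot y=x^2$ by isotropic Brownian noise and obtained a damped two-dimensional Bessel process. The same planar system appears here, and we use its conserved radius as he does.

**Notations.** For a càdlàg path $Z$, we write $\Delta Z_t=Z_t-Z_{t-}$, and $\operatorname{osc}_IZ$ for its oscillation on $I$. The continuous part of a monotone path $K$ is $K^c$. Constants $c,C$ may depend on $f,\eta,\alpha,\sigma$ and on chosen exponents, but not on $\varepsilon$, $a$ or the starting point.

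## 2 Technical Background

**Stable noise.** The coordinates of $L$ are independent Lévy processes with characteristic function $e^{-t|s|^\alpha}$. Their Lévy density is $c_\alpha|s|^{-1-\alpha}$, where $c_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$. Each coordinate of $\omega_k$ has a density bounded by $C\varepsilon^\alpha|s|^{-1-\alpha}$. In particular,

$$\mathbb P(|\omega_k|>s)\le C(\varepsilon/s)^\alpha. \tag{3}$$

**First exit times.** From a neighborhood of an isolated attracting minimum, (2) exits by one large jump after a time of order $\varepsilon^{-\alpha}$ [13]. Wang and Rhee [14] treat heavy-tailed recursions with vanishing step-size. In our setting the step-size is fixed, and jumps of all sizes contribute, because nothing restores the position along the valley.

**Reduction near a fixed point.** We use the center manifold and its strong stable foliation in the following form.

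**Theorem 1** ([15, Chapter 5]). *Let $G$ be a $C^\infty$ local diffeomorphism with a fixed point whose multipliers lie in the closed unit disc. For every finite $r$, there are local $C^r$ coordinates $(c,v)$ centered at that point in which $G(c,v)=(G_c(c),A(c,v)v)$. Here $A$ is continuous, $\nabla G_c(0)$ carries the multipliers of modulus one, and $A(0,0)$ carries the others.*

**Cramér's estimate.** Let $\Xi_j$ be i.i.d. and non-constant. Suppose that $\mathbb Ee^{\theta\Xi_1}=1$ and $\mathbb Ee^{\theta'\Xi_1}<\infty$ for some $\theta'>\theta>0$. Then [16, Chapter XII]

$$x^{-1}\log\mathbb P\big(\sup\nolimits_j(\Xi_1+\dots+\Xi_j)>x\big)\to-\theta\qquad(x\to\infty). \tag{4}$$

## 3 Assumptions and the Main Results

The step-size $\eta$ is fixed throughout. All assumptions concern a neighborhood of one point $w_*$.

**A1.** The loss is $C^\infty$ near $w_*$. This point lies on a smooth manifold $\mathcal M$ of local minima, and $\ker\nabla^2f(w)=T_w\mathcal M$ on $\mathcal M$.

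**A2.** The top eigenvalue $\lambda$ is simple at $w_*$, with $\eta\lambda(w_*)=2$ and $\nabla_{\mathcal M}\lambda(w_*)\ne0$. Moreover, $1/\eta$ is not an eigenvalue of $\nabla^2f(w_*)$.

On $\mathcal M$, let $u(w)$ be a smooth unit top eigenvector, and put

$$n(w)=-\frac{\nabla_{\mathcal M}\lambda(w)}{|\nabla_{\mathcal M}\lambda(w)|},\qquad \kappa(w)=\eta|\nabla_{\mathcal M}\lambda(w)|.$$

Without an argument, $u,n,\kappa$ denote the values at $w_*$. The vectors $u$ and $n$ are orthonormal.

**A3.** For each coordinate $l$, the complex number $z_l=n_l+\mathrm iu_l/\sqrt2$ is nonzero.

Assumption A3 holds for almost every orientation of the loss. It is used only for the upper bound in Theorem 2(i).

With the principal branch of the power, define

$$\Theta(\alpha)=\sum_{l=1}^d\operatorname{Re}\Big(\frac{|u_l|}{\sqrt2}+\mathrm in_l\Big)^{\alpha},$$

$$\psi(q)=c_\alpha\sum_{l=1}^d\int_0^\infty\big(|1+sz_l|^q+|1-sz_l|^q-2\big)\frac{ds}{s^{1+\alpha}},\qquad -1<q<\alpha.$$

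The function $\psi$ is strictly convex, $\psi(0)=0$, and $\psi'(0)=\Gamma(\alpha)\Theta$ (Lemma 6). If $\Theta<0$, let $\theta$ be the positive root of $\psi$, which lies in $(0,1)$. If $\Theta>0$, let $\theta=\sup\{q\in(0,1):\psi(-q)<0\}$.

The closest approach to the edge before exit is

$$D=\min_{k<\bar\tau_a}\operatorname{dist}(W^k,\mathcal E).$$

**Theorem 2.** *Assume A1–A3 and $\Theta\neq0$, and fix $0<q<\theta<q'$. There are $a_0,C>0$ with the following property. Let $\bar w\in\mathcal M$ satisfy $|\bar w-w_*|\le a_0$, put $r=\operatorname{dist}(\bar w,\mathcal E)$, and suppose that*

$$C\varepsilon^{\alpha/(1+\alpha)}\le\delta,\qquad C\delta\le r,\qquad Cr\le a\le a_0.$$

*(i) If $\Theta>0$, then*

$$\mathbb P(D\le\delta)\le C(\delta/r)^q.$$

*If in addition $\theta<1$, then $\mathbb P(D\le\delta)\ge C^{-1}(\delta/r)^{q'}$.*

*(ii) If $\Theta<0$, then*

$$C^{-1}(r/a)^{q'}\le\mathbb P(D>\delta)\le C(r/a)^q.$$

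**Closest approach versus tail index.** Fix $a$ and $r$, and let $\varepsilon\to0$. In case (i), $D$ stays bounded away from zero in probability. In case (ii), $D\le C\varepsilon^{\alpha/(1+\alpha)}$ with probability at least $1-C(r/a)^q$. Both cases occur for every loss satisfying the assumptions. Indeed, $\Theta(\alpha)>0$ for $\alpha\le1$, whereas $\Theta(\alpha)\to\frac12|u|^2-|n|^2=-\frac12$ as $\alpha\uparrow2$.

We next describe the limit process. Put $U=\langle n,L\rangle$ and $V=\langle u,L\rangle/\sqrt2$. Given $R_0\ge0$, consider càdlàg paths $R\ge0$ such that

$$K=R-U\text{ is nondecreasing},\qquad \int R\,dK^c=0,\qquad R_t^2=(R_{t-}+\Delta U_t)^2+(\Delta V_t)^2\quad(t>0). \tag{5}$$

We show that, almost surely, exactly one such path exists.

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $T_{w_*}\mathcal M$ and $T_{w_*}\mathcal E$. For $y_0\in\mathbb R$, take $R_0=|y_0|$ and set

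$$Z_t=\Pi_0L_t+(R_t-y_0)n,$$

with the conventions $R_{0-}=y_0$, $Z_{0-}=0$ and $\Delta L_0=0$. After a jump, the iterates return to the valley along an elliptic arc, and they may exit on the way. We therefore define

$$\Gamma_t=\{Z_{t-}+\Delta L_t\}\cup\Big\{\Pi_0L_t+(y-y_0)n+\sqrt{2(R_t^2-y^2)}\,u:\ R_{t-}+\Delta U_t\le y\le R_t\Big\},$$

$$\mathcal T(y_0)=\inf\{t:\max\nolimits_{z\in\Gamma_t}|z|>1\},\qquad \mathcal T_\infty=\inf\{t:|\Pi L_{t-}+\Delta L_t|>1\}.$$

**Theorem 3.** *Assume A1–A2. Let $a\to0$ and $\varepsilon^{\alpha/(1+\alpha)}/a\to0$, and put $h=\eta(\varepsilon/a)^\alpha$. Let $\bar w\in\mathcal M$ tend to $w_*$, with $(2-\eta\lambda(\bar w))/(\kappa a)\to y_0$. Then $((W^{\lfloor t/h\rfloor}-\bar w)/a)_{t>0}$ converges to $Z$ in finite-dimensional distributions. Moreover,*

$$(\varepsilon/a)^\alpha\,\eta\bar\tau_a\Rightarrow\mathcal T(y_0),\qquad(\varepsilon/a)^\alpha\,\tau_a\Rightarrow\mathcal T_\infty.$$

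*The first limit holds for $y_0=0$, for $y_0<-1/2$, and for all other $y_0$ outside a countable set. The second holds for every $y_0$.*

**Exit time versus step-size.** The SDE limit does not depend on $y_0$. For large $y_0$, (5) gives $0\le K_t-K_0\le\sum_{s\le t}(\Delta V_s)^2/y_0$ on any fixed time interval. Hence $\mathcal T(y_0)\to\mathcal T_\infty$ as $y_0\to\infty$. For $y_0<0$, the farthest point of $\Gamma_0$ has norm $2|y_0|$. Thus $\mathcal T(y_0)>0$ for $y_0>-1/2$, and $\mathcal T(y_0)=0$ for $y_0<-1/2$. The exit law of the SDE is therefore lost across a window $\eta\lambda(\bar w)=2+O(a)$. Its time scale survives past the linear stability threshold, up to $\eta\lambda(\bar w)=2+\kappa a/2$.

## 4 Proof Overview

We first choose coordinates in which the strongly stable directions do not affect the others. The following lemma is a version of the normal form of [6].

**Lemma 1.** *Near $w_*$, there is a $C^2$ chart $(p,x,v)$ with values in $\mathcal M\times\mathbb R\times E_s$, where $E_s=(T_{w_*}\mathcal M\oplus\mathbb Ru)^\perp$. It equals $(w,0,0)$ on $\mathcal M$. Its derivative at $w_*$ is $(\Pi,u^\top/\sqrt2,\Pi_s)$, where $\Pi_s$ is the orthogonal projection onto $E_s$. Put*

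$$y=\frac{2-\eta\lambda(p)}{\kappa(p)},\qquad\rho=\sqrt{x^2+y^2}.$$

*Then $|v\circ G|\le\vartheta|v|$ for some $\vartheta\in(0,1)$, and*

$$\begin{aligned}
p\circ G&=p+\kappa(p)x^2n(p)+O(|x|^3), & y\circ G&=y+\kappa(p)x^2+O(\rho x^2),\\
(x\circ G)^2&=x^2-2\kappa(p)yx^2+O(\rho^2x^2),\qquad & (\rho\circ G)^2&=\rho^2(1+O(x^2)).
\end{aligned} \tag{6}$$

We fix a small closed ball $O$ around $w_*$ on which the lemma holds. Since $\mathcal E=\{x=y=0,\ v=0\}$, there is $c_1$ such that

$$c_1^{-1}(\rho+|v|)\le\operatorname{dist}(\cdot,\mathcal E)\le c_1(\rho+|v|)\quad\text{on }O. \tag{7}$$

By (6), gradient descent nearly conserves $\rho$ while it turns $(y,|x|)$ toward $(\rho,0)$. At distance $a$ from the edge, a turn takes about $1/a$ steps, whereas the noise needs about $1/h$ steps to act. The two times agree when $a\asymp\varepsilon^{\alpha/(1+\alpha)}$.

The number $1/h$ may exceed every power of $1/a$, so the errors in (6) cannot be bounded by counting steps. However, every error carries a factor $x^2$, and $\sum_kx(W^k)^2$ is controlled by the displacement of $y$. This leads to a pathwise limit theorem.

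To state it, we realize the noise as

$$\omega_k=ae_k,\qquad e_k=\tilde L_{(k+1)h}-\tilde L_{kh},\qquad\tilde L=L+\sigma(\varepsilon/a)^{1-\alpha/2}B,$$

and write $X_k=x(W^k)/a$ and $Y_k=y(W^k)/a$.

**Proposition 1.** *Problem (5) has a unique solution almost surely. Consider a sequence of parameters with $a\to0$, $h/a\to0$, $W^0\to w_*$ and $(Y_0,X_0)\to(y_0,x_0)$. Take $R_0=\sqrt{x_0^2+y_0^2}$ and $R_{0-}=y_0$. For each $T$, every subsequence has a further subsequence along which the following hold almost surely, for all $t\le T$.*

*(a) Uniformly in $kh\le T$, we have $W^k\to w_*$ and*

$$X_k^2+Y_k^2=R_{kh}^2+o(1),\qquad \frac{p(W^k)-p(W^0)}a=\Pi_0L_{kh}+(Y_k-y_0)n+o(1).$$

*(b) If $kh\to t$ with $kh<t$, then $(Y_k,X_k)\to(R_{t-},0)$.*

*(c) If $kh\to t$ with $kh\ge t$, then the limit points of $Y_k$ lie in $[R_{t-}+\Delta U_t,R_t]$. Every point of this interval is the limit of such a sequence. If $k-\lceil t/h\rceil$ is bounded, then $Y_k\to R_{t-}+\Delta U_t$.*

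Theorem 3 follows by adding the coordinate $v$. For Theorem 2, we apply the proposition with $a$ equal to the current value of $\rho$. The generator of $R$ maps $r^q$ to $\psi(q)r^{q-\alpha}$. By compactness, $\rho^q$ is then a supermartingale along suitable stopping times whenever $\psi(q)<0$, at all scales between $\varepsilon^{\alpha/(1+\alpha)}$ and $a_0$.

## 5 Illustration

**A randomly oriented loss.** If the loss is composed with a Haar-distributed rotation, then $(u,n)$ is a uniformly distributed orthonormal pair. Put $\beta=3-2\sqrt2$ and

$$F(\alpha)=\sum_{k\ge0}\binom\alpha k\frac{\beta^k}{\alpha-2k}.$$

**Proposition 2.** *The function $F$ has exactly one zero $\alpha_*$ in $(0,2)$, and $1.57<\alpha_*<1.58$. For a uniformly distributed orthonormal pair, with probability tending to one as $d\to\infty$, we have $\Theta(\alpha)>0$ if $\alpha<\alpha_*$, and $\Theta(\alpha)<0$ if $\alpha>\alpha_*$.*

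This threshold does not depend on the loss, the step-size or the dimension of the valley.

**A two-layer scalar network.** Let $f(w)=\frac12(w_1w_2-1)^2$ and $0<\eta<1$. On $\mathcal M=\{w_1w_2=1\}$, we have $\lambda=w_1^2+w_2^2$, $u\propto(w_2,w_1)$ and $n\propto(w_1,-w_2)$. Assumptions A1–A3 hold at each edge point, and

$$\lim_{\eta\downarrow0}\Theta=2^{-\alpha/2}+\cos\frac{\pi\alpha}2,\qquad\lim_{\eta\uparrow1}\Theta=2\Big(\frac34\Big)^{\alpha/2}\cos\big(\alpha\arctan\sqrt2\big).$$

For $\alpha=3/2$, the first limit is negative and the second is positive. With the same network and the same tail index, the edge is reached for small $\eta$ and avoided for $\eta$ close to one.

## 6 Conclusion

At a fixed step-size, the heavy-tailed recursion has a boundary on the manifold of minima that its SDE lacks. The sign of $\Theta$ decides whether this boundary is reached, and the process (5) gives the exit law near it. We have not treated the critical case $\Theta=0$, the exact exponent when $\theta=1$, multiple top eigenvalues, or state-dependent noise.

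## 7 Appendix

### 7.1 Proof of Theorem 2

In this subsection, we set $\rho=1$ outside $O$. Fix $b\in(0,1/2)$ and a large $M$. A starting point $W^0$, with $\rho_0=\rho(W^0)$, is *admissible* if

$$|W^0-w_*|\le M^{-2}\qquad\text{and}\qquad\rho_0\ge M\varepsilon^{\alpha/(1+\alpha)}.$$

A *stage* from this point ends at the first $k\ge1$ at which one of the following holds:

$$|\rho(W^k)/\rho_0-1|\ge b,\qquad|p(W^k)-p(W^0)|>M\rho_0,\qquad|\omega_{k-1}|>M\rho_0,\qquad k=\lfloor\eta^{-1}(\rho_0/\varepsilon)^\alpha\rfloor.$$

Inside $O$, we have

$$|v(W^{k+1})|\le\vartheta|v(W^k)|+C|\omega_k|. \tag{8}$$

By induction, the iterates stay within $C/M$ of $w_*$ before the stage ends. Let $\rho_1$ be the value of $\rho$ at its end, and let $\Omega$ be the largest $|\omega_k|$ that it uses. By (6), (3) and a union bound,

$$\rho_1\le C(\rho_0+\Omega),\qquad\mathbb P(\Omega>s\rho_0)\le Cs^{-\alpha}, \tag{9}$$

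with $C$ independent of $M$.

The proof uses Lemmas 2–4, which follow it. We take $a_0$ small and the constant in the theorem large, so that every stage and block below starts at an admissible point. Write $k_j$, $\rho_j$ and $\Omega_j$ for the starting time, the starting value of $\rho$ and the largest increment of stage $j\ge0$. By (7), $\rho_0\asymp r$. Also, $\bar\tau_a<\infty$ almost surely, because the noise is unbounded.

*Upper bound in (i).* Let $J$ be the first $j$ with $\rho_j\le2c_1\delta$ or $k_j\ge\bar\tau_a$. By Lemma 2, $\rho_{j\wedge J}^{-q}$ is a supermartingale. Before time $k_J$, we have $\rho>c_1\delta$, since $b<1/2$. Hence $D\le\delta$ implies $k_J<\bar\tau_a$, and so $\rho_J\le2c_1\delta$. The last event has probability at most $(2c_1\delta/\rho_0)^q$.

*Upper bound in (ii).* Put $\delta'=\delta/C_1$, with $C_1$ from Lemma 4. Let $J$ be the first $j$ with $\rho_j\le\delta'$ or $k_j\ge\bar\tau_a$. Lemma 2 gives

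$$\mathbb E[\rho_j^q;\,j<J]\le(1-1/M)^j\rho_0^q.$$

Set $\Sigma=\sum_{j<J}(\rho_j+\Omega_j)$. Since $q<1<\alpha$, subadditivity and (9) give $\mathbb E\Sigma^q\le Cr^q$.

For $k\le k_J$ with $k<\bar\tau_a$, the stopping rules, (6) and (8) bound $|p(W^k)-\bar w|$, $|x(W^k)|$ and $|v(W^k)|$ by $C\Sigma$. Hence $|W^k-\bar w|\le C\Sigma$. This bound extends to $k=\bar\tau_a$ if $\bar\tau_a\le k_J$, because $G$ is Lipschitz and fixes $\bar w$.

Fix a small $c>0$. By Markov's inequality, outside an event of probability $C(r/a)^q$ we have

$$k_J<\bar\tau_a,\qquad\rho_J\le\delta',\qquad|W^{k_J}-\bar w|\le ca.$$

Lemma 4 then brings the iterates within $\delta$ of $\mathcal E$ without leaving the ball. Its failure probability is at most $C\delta^q\le C(r/a)^q$.

*Lower bound in (i).* Apply Lemma 3 repeatedly until $\rho\le\delta'$. At most $\lceil\log_\Lambda(\rho_0/\delta')\rceil$ blocks are needed, and all of them succeed with probability at least $c(\delta/r)^{q'}$. Their starting values of $\rho$ decrease geometrically. By (8), the iterates therefore stay within a constant multiple of $r$ from $\bar w$. Lemma 4 now gives $D\le\delta$ with conditional probability at least $1/2$.

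*Lower bound in (ii).* Apply Lemma 3 repeatedly until the ball has been left. Since $\rho\le Ca$ in the ball, at most $\lceil\log_\Lambda(Ca/r)\rceil$ blocks are needed. All of them succeed with probability at least $c(r/a)^{q'}$. On this event, $\rho\ge\rho_0/M$ throughout, so $D>\delta$ by (7). ∎

**Lemma 2.** *Let $q\in(-1,\alpha)$ satisfy $\psi(q)<0$. Then $b$ and $M$ can be chosen so that $\mathbb E(\rho_1/\rho_0)^q\le1-1/M$ from every admissible point.*

*Proof.* Start $R$ at $1$, and put $T_b=1\wedge\inf\{t:|R_t-1|\ge b\}$. For all but countably many $b$, stopping a path at this level is almost surely continuous at $R$ in the Skorokhod topology [17, VI.2.12 and VI.3.10]. Fix such a $b\in(0,1/2)$.

If the lemma fails, there are admissible counterexamples with $M\to\infty$. Apply Proposition 1 with $a=\rho_0$, along a subsequence on which $(Y_0,X_0)$ converges. The second and third stopping rules are triggered with probability tending to zero. By part (a), $\rho_1/\rho_0\Rightarrow R_{T_b}$. Lemma 6 gives $\mathbb ER_{T_b}^q<1$. We thus have a contradiction once $(\rho_1/\rho_0)^q$ is shown to be uniformly integrable.

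For $q>0$, this follows from (9). For $q<0$, it suffices to prove that

$$\mathbb P(\rho_1\le s\rho_0)\le Cs,\qquad 0<s\le1/8.$$

Before the stage ends, $\rho(G(W^k))\ge\rho_0/4$. Landing in $\{\rho\le s\rho_0\}$ therefore requires some coordinate $l$ of $\omega_k$ to exceed $c\rho_0$ in absolute value. Condition on the past and on the other coordinates.

The $l$-th partial derivative of $y+\mathrm ix$ at $w_*$ is $z_l\ne0$. If $O$ is small, this function is thus uniformly bi-Lipschitz on all segments in $O$ parallel to the $l$-th axis. The relevant values of the coordinate have measure at most $Cs\rho_0$, and its density there is at most $C\varepsilon^\alpha\rho_0^{-1-\alpha}$. Summing over $l$ and over at most $\eta^{-1}(\rho_0/\varepsilon)^\alpha$ steps proves the bound. ∎

**Lemma 3.** *Let $\varsigma=-\operatorname{sign}\Theta$, and suppose that $\theta<1$ and $q'>\theta$. There are $\Lambda,M>1$ such that, from every admissible point, the following event has probability at least $\Lambda^{-q'}$. There is $k$ with $(\rho(W^k)/\rho_0)^\varsigma\ge\Lambda$, and up to the first such $k$ the iterates stay in $O$ and satisfy*

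$$\rho_0/M\le\rho\le M\rho_0,\qquad|p-p(W^0)|\le M\rho_0,\qquad|\omega|\le M\rho_0.$$

We call this event a successful *block*.

*Proof.* We have $\psi(\varsigma\theta)=0$, so Lemma 6 gives $\mathbb ER_{T_b}^{\varsigma\theta}=1$, with a slightly higher moment finite. Iterate the stopping time $T_b$, rescaled each time to the current value of $R$. By the strong Markov property and scaling, the successive ratios are i.i.d. copies of $R_{T_b}$.

By (4), for some large $\Lambda$ the process $R^\varsigma$ exceeds $\Lambda$ after finitely many iterations with probability strictly greater than $\Lambda^{-q'}$. Up to that time, $R$ stays in a compact subset of $(0,\infty)$. The strict inequality persists if we require this to happen before a large fixed time $T$.

If the lemma failed for this $\Lambda$, there would be admissible counterexamples with $M\to\infty$. These contradict Proposition 1(a), applied with $a=\rho_0$, since $R$ is right-continuous. ∎

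**Lemma 4.** *There is $C_1$ with the following property. Let $W^0$ be close to $w_*$, and let $\delta$ be small with $\delta\ge\max\{\rho(W^0),\varepsilon^{\alpha/(1+\alpha)}\}$. With probability at least $1-C\delta\log^3(1/\delta)$, the iterates come within $C_1\delta$ of $\mathcal E$ before moving farther than $C_1(\delta+|v(W^0)|)$ from $W^0$.*

*Proof.* Let $N=\lceil\log\delta/\log\vartheta\rceil$. By (3), the event $\{\max_{k<N}|\omega_k|\le\delta/N\}$ fails with probability at most $CN^{1+\alpha}(\varepsilon/\delta)^\alpha\le CN^3\delta$. On this event, (6) gives

$$\rho(W^{k+1})\le\big(1+C\rho(W^k)^2\big)\rho(W^k)+C\delta/N.$$

Since $N\delta$ is small, induction and (8) give, for $k\le N$,

$$\rho(W^k)\le C\delta,\qquad|p(W^k)-p(W^0)|\le C\delta,\qquad|v(W^k)|\le\vartheta^k|v(W^0)|+C\delta.$$

Now apply (7) at $k=N$. ∎

### 7.2 Proof of Theorem 3

*The recursion.* We work along a subsequence given by Proposition 1, with $x_0=0$. Put $\tilde v_k=v(W^k)/a$, which is bounded by (8). The map $p+\sqrt2\,xu+v$ fixes $\bar w$ and has derivative $I$ at $w_*$. Hence, uniformly in $kh\le T$,

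$$(W^k-\bar w)/a=\Pi_0L_{kh}+(Y_k-y_0)n+\sqrt2X_ku+\tilde v_k+o(1). \tag{10}$$

The four terms are orthogonal. Also, $\tilde v_0=0$ and $|\tilde v_{k+1}-\Pi_se_k|\le\vartheta|\tilde v_k|+o(1)$.

Let $kh\to t$ and put $i=k-\lceil t/h\rceil$. Iterating the last inequality shows that $\tilde v_k\to0$ if $i<0$ or $i\to\infty$. It also shows that $\tilde v_k\to\Pi_s\Delta L_t$ if $i=0$, and that $\limsup|\tilde v_k|\le|\Pi_s\Delta L_t|$ in every case. Together with Proposition 1, this gives three cases.

1. If $i<0$, then (10) tends to $Z_{t-}$.
2. If $i\ge0$ is bounded, the norm of (10) is asymptotically at most $|Z_{t-}+\Delta L_t|$, with equality for $i=0$.
3. If $i\to\infty$, every limit point of (10) lies on the arc in $\Gamma_t$, up to the sign of its $u$-component.

A fixed $t>0$ is almost surely not a jump time, and then all these limits equal $Z_t$. This proves the convergence of finite-dimensional distributions.

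By Proposition 1(c) and orthogonality, the norm of each point of the arc is asymptotically attained or exceeded. Put $H_t=\max_{z\in\Gamma_t}|z|$, and note that $H_t\ge|Z_t|$. We conclude that

$$\max_{kh\le t}|W^k-\bar w|/a\to\sup_{s\le t}H_s$$

at every continuity point $t>0$ of $L$. Therefore $h\bar\tau_a\to\mathcal T(y_0)$ whenever the monotone map $b\mapsto\inf\{t:H_t>b\}$ is continuous at $b=1$.

For each $y_0$, only countably many levels $b$ are discontinuities with positive probability. By scaling, whether $(y_0,b)$ is such a pair is unchanged when both entries are multiplied by the same positive constant. Taking $y_0=\pm1$ shows that the level $1$ is exceptional for only countably many $y_0$. For $y_0=0$, all levels are equivalent, so none is exceptional. For $y_0<-1/2$, we have $H_0>1$, so the map vanishes near $b=1$.

*The SDE.* Put $N=(a/\varepsilon)^\alpha$ and $\hat W_t=W(Nt)$, realized so that $d\hat W=-N\nabla f(\hat W)\,dt+a\,d\tilde L$. Stop at time $T$ or on leaving $O$. Let $\mathrm{pr}$ be the nearest-point projection onto $\mathcal M$. Extend $f$ and $\mathrm{pr}$ from a neighborhood of $O$ to $C_b^2$ maps, with $f\ge f(w_*)$.

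Itô's formula gives

$$N\int|\nabla f(\hat W)|^2dt\le a\Big|\int\langle\nabla f(\hat W_-),d\tilde L\rangle\Big|+O_P(a^2).$$

By (11) below, the right side is $O_P(a)$. Thus $\int|\nabla f(\hat W)|^2dt\to0$ in probability, and (11) improves the bound to $o_P(a)$. On $O$, we have

$$|\nabla\mathrm{pr}\,\nabla f|\le C\operatorname{dist}(\cdot,\mathcal M)^2\le C|\nabla f|^2.$$

A second use of Itô's formula yields

$$(\mathrm{pr}(\hat W_t)-\bar w)/a=\int_0^t\nabla\mathrm{pr}(\hat W_-)\,d\tilde L+o_P(1).$$

Let $d_t=\operatorname{dist}(\hat W_t,\mathcal M)/a$. By A1, the gradient flow contracts the distance to $\mathcal M$ exponentially. Compare $\hat W$ with this flow on intervals of length at most $1/N$, using Gronwall's lemma, and sum the resulting geometric series. This gives

$$d_t\le e^{-cN(t-s)}d_s+C\operatorname{osc}_{[s,t]}\tilde L,\qquad s\le t.$$

Hence $\hat W-\bar w=O_P(a)$ uniformly, and $O$ is left with vanishing probability. By (11) again,

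$$|\hat W_t-\bar w|^2/a^2=|\Pi L_t|^2+d_t^2+o_P(1).$$

The inequality for $d$ shows that $d_s\to0$ when $s\to t$ with $s<t$. Consequently, $d_t\to|(I-\Pi)\Delta L_t|$, and $d_s$ is asymptotically at most this value when $s\to t$ with $s\ge t$. The running maximum of $|\hat W-\bar w|/a$ therefore converges to that of $|\Pi L_{t-}+\Delta L_t|$. The scaling argument used for $y_0=0$ completes the proof. ∎

### 7.3 Proof of Proposition 1

We use two facts about the noise. First, for predictable $g$,

$$\int_0^T|g_t|^2dt=O_P(1)\quad\Longrightarrow\quad\sup_{t\le T}\Big|\int_0^t\langle g,d\tilde L\rangle\Big|=O_P(1), \tag{11}$$

and the same holds with $o_P(1)$ on both sides. To see this, remove the jumps above a large constant, which are absent with high probability. By symmetry, what remains is a square-integrable martingale. Then stop and apply Doob's inequality.

Second, sums of squared increments converge uniformly in probability to the quadratic variation [17, I.4.47]. Thus $\sum_{kh\le T}|e_k|^2=O_P(1)$, and

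$$\tfrac12\sum_{i<k}\langle u,e_i\rangle^2=S_{kh}+o_P(1),\qquad S_t=\sum_{s\le t}(\Delta V_s)^2.$$

The process $S$ is strictly increasing, since the jump times of $V$ are dense.

*A priori bounds.* Extend $p,x,y,v$ from a neighborhood of $O\cup G(O)$ to $C_b^2$ maps on $\mathbb R^d$. Let $\nu$ be the minimum of $\lceil T/h\rceil$ and the first exit time from $O$. For $g\in C_b^2$,

$$g(W^{k+1})=g(G(W^k))+a\langle\nabla g(G(W^k)),e_k\rangle+O\big(a^2\|\nabla^2g\|_\infty|e_k|^2\big). \tag{12}$$

Take $g=y$. Since $y\circ G-y\ge cx^2$ on $O$, we obtain

$$c\sum_{k<\nu}x(W^k)^2\le y(W^\nu)-y(W^0)+O_P(a). \tag{13}$$

In particular, this sum is $O_P(1)$.

Next take $g=\log(1+(x^2+y^2)/a^2)$. Its gradient is $O(1/a)$, its Hessian is $O(1/a^2)$, and $g\circ G-g\le Cx^2$ on $O$ by (6). Summing (12) gives $\max_{k\le\nu}(X_k^2+Y_k^2)=O_P(1)$. Returning to (13), we find that its left side is $O_P(a)$.

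Taking $g=p$ now gives $\max_{k\le\nu}|p(W^k)-p(W^0)|=O_P(a)$. By (8), $|v(W^k)|\le|v(W^0)|+O_P(a)$. Hence $W^k\to w_*$ in probability, uniformly for $k<\nu$, and by (1) also for $k=\nu$. So the probability of leaving $O$ tends to zero.

*The reduced equations.* Put $A_k=\kappa a\sum_{i<k}X_i^2$. The bounds above give $A_k=O_P(1)$. Since $h/a\to0$, we have, in probability,

$$\max_k(A_{k+1}-A_k)\to0,\qquad h\sum_{kh\le T}X_k^2\to0. \tag{14}$$

We claim that, uniformly in probability,

$$Y_k=y_0+U_{kh}+A_k+o(1),\qquad X_k^2=x_0^2+S_{kh}-2\sum_{i<k}Y_i(A_{i+1}-A_i)+o(1). \tag{15}$$

The first identity follows by summing (12) for $g=y$, using (6), (11) and $\nabla y(G(W^k))\to n$. The same argument for $g=p$ gives

$$(p(W^k)-p(W^0))/a=\Pi L_{kh}+A_kn+o_P(1),$$

which yields the last assertion of (a).

For the second identity, put $X_k'=x(G(W^k))/a$. Then

$$X_{k+1}=X_k'+\langle\nabla x(G(W^k)),e_k\rangle+O(a|e_k|^2).$$

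Square this equation and sum over $k$. The cross terms contribute $o_P(1)$ by (11), because $h\sum(X_k')^2\to0$. The squared noise terms contribute $S_{kh}+o_P(1)$. Finally, by (6),

$$(X_k')^2-X_k^2=(-2Y_k+o_P(1))(A_{k+1}-A_k)$$

uniformly in $k$. This proves (15).

Replace $T$ by $T+1$, and pass to a subsequence along which all these convergences are almost sure. Lemma 5 then proves the proposition, including existence for every $R_0$, since $W^0$ can be chosen freely. The solution is determined by $L$ and is a limit of adapted variables, so it is a non-anticipating function of $L$. Uniqueness gives its strong Markov property and its self-similarity with index $1/\alpha$. ∎

**Lemma 5.** *Fix a path of $L$ for which $S$ is finite and strictly increasing. For each $R_0$, problem (5) has at most one solution. Suppose that deterministic arrays satisfy (14) and (15) as $h\to0$, with $A$ nondecreasing and $A_0=0$. Then a solution with $R_0^2=x_0^2+y_0^2$ exists on $[0,T)$, and the assertions of Proposition 1 about $(X,Y)$ hold on compact subintervals.*

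*Proof.* *Uniqueness.* For two solutions, $R-R'=K-K'$ has finite variation. Its absolute value does not increase at jumps, because $r\mapsto|r+\Delta U+\mathrm i\Delta V|$ is 1-Lipschitz. The continuous part of $d(R-R')^2$ is

$$2(R-R')(dK^c-dK'^c)=-2R'\,dK^c-2R\,dK'^c\le0.$$

Hence $R=R'$.

*Compactness.* Substitute the first identity of (15) into the second. Since $X_k^2\ge0$, we get $A_k^2\le C(1+A_k)$. Thus $A$, $Y$ and $X$ are bounded. Write $Q_k=X_k^2+Y_k^2$. The same substitution between indices $l\le k$ gives

$$X_k^2+(Y_l+A_k-A_l)^2=Q_l+S_{kh}-S_{lh}-2\sum_{l\le i<k}(U_{ih}-U_{lh})(A_{i+1}-A_i)+o(1). \tag{16}$$

Consequently,

$$|Q_k-Q_l|\le C\operatorname{osc}_{[lh,kh]}(U,S)+o(1),\qquad Y_k\ge Y_l-\operatorname{osc}_{[lh,kh]}U-o(1). \tag{17}$$

By Helly's theorem and (14), every subsequence has a further subsequence along which

$$y_0+A_{\lfloor t/h\rfloor}\to K_t,\qquad X_{\lfloor t/h\rfloor}\to0\qquad(t\in\mathcal D).$$

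Here $K$ is nondecreasing and right-continuous, and $\mathcal D\subset(0,T)$ is a set of full measure consisting of continuity points of $U$, $S$ and $K$. Put $R=U+K$, so that $Y_{\lfloor t/h\rfloor}\to R_t$ on $\mathcal D$.

*Positivity.* Suppose that $R_t<0$ for some $t\in\mathcal D$. By (17), there is $s<t$ in $\mathcal D$ such that, eventually, $Y_i<0$ for all $\lfloor s/h\rfloor\le i\le\lfloor t/h\rfloor$. Then (15) gives $X^2_{\lfloor t/h\rfloor}\ge S_t-S_s+o(1)$. This is impossible, since $S_t>S_s$. Hence $R\ge0$.

*One-sided limits and jumps.* Let $kh\to t$ with $kh<t$. Apply (17) with $l=\lfloor s/h\rfloor$, and then let $s\uparrow t$ in $\mathcal D$. We obtain $Q_k\to R_{t-}^2$ and $\liminf Y_k\ge R_{t-}\ge0$. Together these give (b).

If $kh\to t$ with $kh\ge t$, comparison with $s\downarrow t$ gives $Q_k\to R_t^2$. The two one-sided statements imply $Q_k-R_{kh}^2\to0$ locally uniformly, and $R_0^2=x_0^2+y_0^2$. For $t>0$ and $k=\lceil t/h\rceil$, part (b) at $k-1$ and (15) give

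$$Y_k\to R_{t-}+\Delta U_t,\qquad X_k^2\to(\Delta V_t)^2.$$

This proves the jump rule in (5).

*The continuous part.* For $s<t$ in $\mathcal D$, passing to the limit in (16) gives

$$2\big(R_s-\operatorname{osc}_{[s,t]}U\big)(K_t-K_s)\le S_t-S_s.$$

If $t_0$ is a continuity point of $U$ and $K$ with $R_{t_0}>0$, it follows that $R_{t_0}\,dK\le dS$ near $t_0$. Since $dS$ is purely atomic, $dK^c$ vanishes there. The discontinuities are countable, so $\int R\,dK^c=0$. Thus $R$ solves (5), and by uniqueness the whole sequence converges.

*Part (c).* The lower bound on limit points follows from (17) with $l=\lceil t/h\rceil$. The upper bound follows from $Q_k\to R_t^2$. By (b) and a diagonal choice, there are $k'\ge l$ with $k'h\to t$ and $Y_{k'}\to R_t$. By (14) and (15), the increments of $Y$ after $l$ tend to zero uniformly as long as $kh\to t$. Hence every intermediate value is a limit, and a bounded number of steps does not change the limit of $Y_l$. ∎

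### 7.4 Technical Results

**Proof of Lemma 1.** By A1–A2, Theorem 1 applies to $G$ at $w_*$. Take $r=6$. Let $\mathcal C=\{v=0\}$, and let $P$ be the map $(c,v)\mapsto(c,0)$, which commutes with $G$. Nearby fixed points have $v=0$, so $\mathcal M\subset\mathcal C$ locally.

For $w\in\mathcal M$, the projection $\nabla P(w)$ commutes with the symmetric matrix $\nabla G(w)$. By continuity, its range carries the eigenvalues near $\pm1$ and its kernel carries the others. It is therefore the orthogonal projection onto $T_w\mathcal M\oplus\mathbb Ru(w)$. After a linear change of $v$, we have $\nabla v(w_*)=\Pi_s$. Then $A(0,0)=\nabla G(w_*)|_{E_s}$ has norm less than one, which gives the contraction of $v$.

On $\mathcal C$, use the coordinates $p=\mathrm{pr}(w)$ and $\chi=\langle w-p,u(p)\rangle$. Since $T_p\mathcal C=T_p\mathcal M\oplus\mathbb Ru(p)$, we have $w=p+\chi u(p)+O(\chi^2)$, with a remainder normal to $\mathcal M$. The range of $\nabla^2f(p)$ is also normal to $\mathcal M$. By first-order eigenvalue perturbation, the tangential part of $\nabla^3f(p)[u(p),u(p)]$ is $\nabla_{\mathcal M}\lambda(p)$.

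Taylor's formula now shows that $G(w)-p$ has tangential part $\frac12\kappa(p)\chi^2n(p)+O(|\chi|^3)$. Its normal part is $\mu\chi u(p)+O(\chi^2)$, where

$$\mu=1-\eta\lambda(p)=-(1-\kappa(p)y).$$

Since $\mathrm{pr}$ is constant on normal fibers, it follows that

$$p\circ G=p+\tfrac12\kappa(p)\chi^2n(p)+O(|\chi|^3),\qquad\chi\circ G=\mu\chi+\gamma(p)\chi^2+O(|\chi|^3),$$

with $\gamma\in C^2$. Define

$$\sqrt2\,x=\chi+\frac{\gamma(p)}{\mu-\mu^2}\,\chi^2.$$

This removes the quadratic term, so $x\circ G=\mu x+O(|x|^3)$. Together with $\nabla_{\mathcal M}y=n(p)+O(|y|)$, these expansions give the first three formulas of (6) on $\mathcal C$. The fourth follows by adding $(x\circ G)^2$ and $(y\circ G)^2$.

Finally, extend $p$ and $x$ off $\mathcal C$ by composing with $P$. Since $P$ commutes with $G$, (6) remains valid. ∎

**Lemma 6.** *The function $\psi$ is finite and strictly convex on $(-1,\alpha)$, and $\psi'(0)=\Gamma(\alpha)\Theta$. If $\Theta<0$, then $\alpha>1$ and $\psi(1)>0$. For $R_0=1$ and $T_b$ as in Lemma 2,*

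$$\mathbb ER_{T_b}^q=1+\psi(q)\,\mathbb E\int_0^{T_b}R_t^{q-\alpha}dt,\qquad-1<q<\alpha.$$

*Proof.* The bracket in the definition of $\psi$ is $O(s^2)$ at zero and $O(1+s^q)$ at infinity. Its other singularities are integrable for $q>-1$. For $z_l\neq0$ and $s>0$, it is strictly convex in $q$. Monotone convergence of difference quotients gives

$$\psi'(0)=c_\alpha\sum_l\int_0^\infty\log|1+s^2b_l^2|\,\frac{ds}{s^{1+\alpha}},\qquad b_l=|u_l|/\sqrt2+\mathrm in_l.$$

For $z>0$, integration by parts gives

$$\int_0^\infty\log(1+s^2z^2)\frac{ds}{s^{1+\alpha}}=\frac{\pi z^\alpha}{\alpha\sin(\pi\alpha/2)}.$$

This identity extends analytically to $\operatorname{Re}z>0$. Its real part extends to $\operatorname{Re}z=0$ by dominated convergence with $|z|$ fixed. Hence $\psi'(0)=\Gamma(\alpha)\Theta$.

For $\alpha\le1$, all terms of $\Theta$ are nonnegative, and those with $u_l\ne0$ are positive. For $\alpha>1$, the triangle inequality gives $\psi(1)>0$.

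Up to $T_b$, the process $K^c$ is constant. Almost surely, $R$ does not jump exactly to zero, because the Lévy measure has no atoms. Itô's formula gives

$$R_t^q=1+\int_0^tqR_{s-}^{q-1}dU_s+\sum_{s\le t}\big(R_s^q-R_{s-}^q-qR_{s-}^{q-1}\Delta U_s\big).$$

A jump of size $s$ in coordinate $l$ sends $R$ from $r$ to $|r+sz_l|$. The compensator of $R^q$ is therefore $\psi(q)\int R^{q-\alpha}dt$. The compensated process is a true martingale up to $T_b$, since $R_{t-}\in[1/2,3/2]$ and $-1<q<\alpha$. ∎

### 7.5 Proof of Proposition 2

Obtain $(u,n)$ by applying the Gram–Schmidt procedure to two independent standard Gaussian vectors. Then $\sqrt d\,(u,n)$ is the Gaussian pair multiplied by a $2\times2$ matrix that tends to the identity. The summand of $\Theta$ is continuous and $\alpha$-homogeneous. By the law of large numbers and polar coordinates, $d^{\alpha/2-1}\Theta$ converges in probability to a positive multiple of

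$$I(\alpha)=\int_{-\pi/2}^{\pi/2}\big(2^{-1/2}\cos\phi+\mathrm i\sin\phi\big)^\alpha d\phi.$$

This integral is real, and it is positive for $\alpha\le1$. The base of the power equals $\frac12(1+2^{-1/2})e^{\mathrm i\phi}(1-\beta e^{-2\mathrm i\phi})$. Integrating the binomial series term by term gives

$$I(\alpha)=2\Big(\frac{1+2^{-1/2}}2\Big)^\alpha\sin\frac{\pi\alpha}2\;F(\alpha).$$

For $1\le\alpha<2$ and $k\ge2$, the product formula for binomial coefficients gives $|\binom\alpha k|\le1$ and $|\partial_\alpha\binom\alpha k|\le k$. Hence

$$F'(\alpha)\le-\frac1{\alpha^2}-\frac{2\beta}{(2-\alpha)^2}+\frac54\,\frac{\beta^2}{1-\beta}<0.$$

The first three terms of $F$ sum to

$$\frac1\alpha-\frac{\alpha\beta}{2-\alpha}-\frac{\alpha(\alpha-1)\beta^2}{2(4-\alpha)}.$$

This exceeds $0.005$ at $\alpha=1.57$, and is below $-0.018$ at $\alpha=1.58$. The remaining terms contribute at most $\beta^3/(4(1-\beta))<0.002$ in absolute value. Thus $F$ has exactly one zero in $(0,2)$, it lies in $(1.57,1.58)$, and $F$ changes from positive to negative there. ∎
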